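# HYPOTHESIS TESTING WITH A PRESCRIBED CLOCK

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Let $X_1,X_2,\dots$ be independent observations from one of two distinct, mutually absolutely continuous laws. Cover showed that a four-valued statistic can drive both error probabilities to zero if its updating rule changes with time. We ask which patterns of change will do. The time dependence is supplied by a fixed sequence over a finite alphabet, the *clock*, and the statistic may take any finite number of values.

The errors cannot both tend to zero if the clock is eventually recurrent, or if it is morphic (in particular, automatic). A clock that ticks at the times $\lfloor k^\sigma\rfloor$, $\sigma\ge1$, fails for every pair of laws when $\sigma$ is an integer. For any other $\sigma$ it yields, for every pair, a test that errs only finitely often with probability one. Finally, the number of distinct blocks of length $n$ in a successful clock must exceed $n$ by an amount tending to infinity, and this excess can grow arbitrarily slowly.

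**1. Introduction and discussion of clocks.** Under the hypothesis $H_i$, $i=0,1$, let the observations be iid with law $P_i$. We assume throughout that $P_0\ne P_1$ and that the two laws have the same null sets. (If their null sets differ, a two-state rule that waits for a suitable event solves the problem.)

Cover [4] resolved the hypotheses with an algorithm $T_n=f_n(T_{n-1},X_n)$ having four states. In his concluding remarks he observed that the finiteness of the memory is paid for by an unbounded part of the algorithm, the data-independent schedule $f_1,f_2,\dots$. Our subject is this second part.

A *clock* is a sequence $c=c_1c_2\cdots$ over a finite alphabet $A$. A *machine* has a finite state set $S$, an initial state $T_0=s_0$, an updating rule

$$T_n=f(T_{n-1},X_n,c_n),\tag{1.1}$$

and a decision $d(T_n)\in\{0,1\}$. Let $\alpha_n,\beta_n$ be its two error probabilities. The machine *learns* if $\alpha_n+\beta_n\to0$. Every algorithm of Cover's type that uses finitely many different rules has the form (1.1), with $c_n$ naming the rule in force at time $n$.

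Call a clock

- *useless* if no machine learns with it, for any pair $P_0,P_1$;
- *universal* if for every pair some machine learns with it;
- *strongly universal* if for every pair some machine errs only finitely often, with probability one under either hypothesis.

The number of states may depend on the pair. Our machines will be deterministic. The negative results also cover randomized machines, since a randomizer can be adjoined to each observation.

The distinction is a delicate one. Consider the binary numerals written in order, without and with commas:

$$11011100101110111\cdots\qquad\text{and}\qquad 1,10,11,100,101,110,111,\cdots.$$

The first clock contains every finite binary schedule, and it is useless. The second is universal. Likewise, a tick at each square or at each cube is useless, while a tick at each time $\lfloor k^{5/2}\rfloor$ is strongly universal.

Earlier work, surveyed in [3], treats the two extremes. Hellman and Cover [9] found the least error attainable with a constant clock and a given number of states. With the schedule left to the designer, Koplowitz [11] reduced four states to three, and Hirschler and Cover [10] tested the rationality of a coin's bias outside a null set. We know of no earlier work on which prescribed schedules permit learning.

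The closest techniques come from automata theory. Run tests like Cover's are used in [2] and [8] to make the limiting behavior of a probabilistic automaton depend on the numerical values of its transition probabilities. Fijalkow [6] proved that there is no such dependence along "polynomial" sequences of words, which are built by a fixed number of concatenations and $n$-th powers. The transition matrices then converge exponentially, and the zero pattern of the limit is determined combinatorially. Section 3 borrows this invariant and establishes it for iterated substitutions, where the depth of nesting is unbounded. The choice of a word of least rank in Section 2 is a standard device in finite semigroup theory; compare [13] on deterministic automata reading almost periodic sequences. The trials of Section 4 are Cover's run tests, applied to votes instead of single observations.

Sections 2 and 3 give the two obstructions. Section 4 treats clocks with sparse ticks, and Section 5 finds the least complexity of a successful clock.

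**2. Recurrent clocks.** A machine assigns to each letter $a$ two stochastic matrices $M_0(a),M_1(a)$, its transition matrices under the two hypotheses. They have the same zero pattern. Call any such assignment a *system*.

Conversely, every system with $M_0\ne M_1$ comes from a machine. Let $X$ be a table of independent entries $X(s,a)$ with laws $M_i(a)(s,\cdot)$, and put $f(s,X,a)=X(s,a)$. Thus a clock is useless exactly when no system learns with it, for any initial state and decision function.

Fix a system. For a word $w$, let $M_i(w)$ be the product of the matrices of its letters. Write $w\approx w'$ if $M_i(w)$ and $M_i(w')$ have the same zero pattern. This relation respects concatenation and has finitely many classes. The norm of a matrix is its largest absolute row sum.

For $U\subset S$, let $Uw$ be the set of states reachable from $U$ with positive probability on reading $w$. It does not depend on $i$. Define

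$$\mathcal R(w)=\{Uw:\ \emptyset\ne U\subset S\},\qquad r(w)=|\mathcal R(w)|,$$

and call $r(w)$ the *rank* of $w$. Since $\mathcal R(uw)\subset\mathcal R(w)$ and $\mathcal R(wv)$ is an image of $\mathcal R(w)$,

$$r(uwv)\le r(w).\tag{2.1}$$

A *factor* is a block of consecutive letters. A sequence is *recurrent* if each of its factors occurs infinitely often, and *eventually recurrent* if some tail is recurrent.

**Theorem 1.** (a) *An eventually recurrent clock is useless.*

(b) *If a clock is not useless, then some deterministic finite automaton reading it cuts it into infinitely many blocks whose lengths tend to infinity.*

The proof rests on a lemma that will be used again in Section 3. Fix a word $z$, and let $\delta\in(0,1)$ be a lower bound for the positive entries of $M_0(z)$ and $M_1(z)$. Call the minimal members of $\mathcal R(z)$ *cells*, and let $C$ be their union.

**Lemma 1.** *Let $w=zy_1z\cdots y_Nz$ with $N\ge1$ and $r(w)=r(z)$. For $i=0,1$:*

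(a) *Each row of $M_i(w)$ has mass at most $(1-\delta)^{N+1}$ outside $C$. If $t\in C\cap\{s\}w$, then $M_i(w)(s,t)\ge\delta^2$.*

(b) *Suppose $w=xyx'$ and $w'=xy'x'$, where $y\approx y'$ and each of $x,x'$ contains $k\ge1$ disjoint copies of $z$. Then $\|M_i(w)-M_i(w')\|\le4(1-\delta)^{k-1}$.*

**Proof.** Call $y$ a *link* if $r(zyz)=r(z)$. By (2.1), the word between any two disjoint copies of $z$ in $w$ is a link.

For a link $y$, the map $U\mapsto Uyz$ sends $\mathcal R(z)$ onto $\mathcal R(zyz)\subset\mathcal R(z)$, and is therefore a permutation of $\mathcal R(z)$. It preserves inclusion. So does its inverse, which is one of its powers. Hence it permutes the cells.

Let $D$ be a cell and $D'=Dyz$. If $s\in D$ and $s'\in\{s\}y$, then $\{s'\}z$ is a member of $\mathcal R(z)$ contained in $D'$, so it equals $D'$. This has two consequences.

(i) From any state of $D$, reading $yz$ leads surely into $D'$, and gives each state of $D'$ probability at least $\delta$.

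(ii) If $U\in\mathcal R(z)$ meets $D$, then $Uyz\supset D'$, and hence $U\supset D$.

Every set $\{s\}z$ contains a cell. So each copy of $z$ takes the chain into $C$ with conditional probability at least $\delta$. By (i), the chain is then in $C$ at the end of every later copy. This proves the first assertion of (a).

Next let $t$ lie in a cell $D$ and in $\{s\}w$. By (ii), $D\subset\{s\}w$. Inverting the $N$ permutations gives a cell $D_0\subset\{s\}z$ that is carried to $D$. The first copy of $z$ leads into $D_0$ with probability at least $\delta$. From there, by (i), the chain ends at $t$ with probability at least $\delta$.

For (b), run the two chains together through $x$. At the end of its $k$-th copy of $z$ they lie in a cell, except with probability at most $(1-\delta)^k$. They then read $\approx$-equivalent links, so they lie in a common cell at the end of the first copy of $z$ in $x'$. By (i), at each of the remaining $k-1$ copies they can be coupled to meet with probability at least $\delta$. They therefore end in different states with probability at most $2(1-\delta)^{k-1}$. ∎

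**Proof of Theorem 1.** We first show that a system cannot learn if

$$\text{some nonempty word } z \text{ occurs infinitely often and has least rank among the factors of a tail of } c.\tag{2.2}$$

Write $c=uz\cdots$, with this copy of $z$ inside the tail, and choose $s\in\{s_0\}u$. For infinitely many $n$ we have $c_1\cdots c_n=uzyz$, and $r(zyz)=r(z)$ by minimality. The set $\{s\}zyz$ contains a cell. By Lemma 1(a), some state has probability at least $\delta^2\min_iM_i(u)(s_0,s)$ at time $n$ under both hypotheses. The decision at that state is wrong under one of them. So $\alpha_n+\beta_n\not\to0$.

In a recurrent tail, any nonempty factor of least rank satisfies (2.2). This proves (a).

For (b), take a system that learns. The least rank of a factor of $c_jc_{j+1}\cdots$ is nondecreasing in $j$, so it has a constant value $r_*$ for $j\ge j_0$. The automaton skips to position $j_0$. Thereafter it keeps the zero pattern of the current nonempty block, and ends the block as soon as its rank is $r_*$. Every block ends, by (2.1). If the lengths did not tend to infinity, one block would occur infinitely often and would satisfy (2.2). ∎

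**Example 1.** Eventually periodic sequences, Sturmian sequences and the Thue–Morse sequence are useless. So is any sequence containing every finite word over its alphabet, such as the numerals without commas. By Poincaré's recurrence theorem, so is almost every realization of a stationary finite-valued process.

**3. Morphic clocks.** By Theorem 1, a successful clock must keep producing blocks that it later abandons. Many sequences with a finite description do this, for example the indicator of the powers of 2.

Call $c$ *morphic* if there are a finite alphabet $B$, a letter $a\in B$, and morphisms $\varphi:B^*\to B^*$ and $\tau:B^*\to A^*$ such that the words $\tau(\varphi^k(a))$ are prefixes of $c$ with lengths tending to infinity. This class includes every *automatic* sequence, that is, every sequence for which a finite automaton computes $c_n$ from the digits of $n$ in a fixed base (see [1]).

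**Theorem 2.** *A morphic clock is useless.*

Given a system, call a sequence of words $(w_k)$ *tame* if there is a $q$ such that, along each residue class modulo $q$, the matrices $M_0(w_k)$ and $M_1(w_k)$ converge exponentially fast to two limits with the same zero pattern. Constant sequences are tame. Tameness is preserved by termwise concatenation, by shifting the index, and by interleaving finitely many sequences.

We use one standard fact. If $L$ is stochastic and $L^2$ has the zero pattern of $L$, then the recurrent classes of $L$ are aperiodic. Hence $L^n$ converges exponentially fast to a matrix $\Pi$, whose zero pattern is determined by that of $L$. Every stochastic matrix has a power of this kind.

**Lemma 2.** *If $(v_k)$ is tame, so are $(v_0v_1\cdots v_k)$ and $(v_k\cdots v_1v_0)$.*

**Proof.** Group the $v_k$ into blocks of a suitable fixed length. The incomplete last block is tame. We may therefore assume that $N_k=M_i(v_k)$ converges exponentially fast to a matrix $L$ as above, whose zero pattern does not depend on $i$.

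Put $F_k=N_0\cdots N_k$ and $\epsilon_j=\sum_{k>j}\|N_k-L\|$. For $k>j$,

$$\|F_k-F_jL^{k-j}\|\le\epsilon_j,\qquad\text{and hence}\qquad\|F_k\Pi-F_j\Pi\|\le\epsilon_j.$$

So $F_j\Pi$ converges exponentially fast to some $F$. Taking $j=\lfloor k/2\rfloor$ shows that $F_k$ does too.

Let $\zeta$ be the least positive entry of $L$. Entrywise,

$$N_k\ge\bigl(1-\|N_k-L\|/\zeta\bigr)L.\tag{3.1}$$

Choose $j_0$ so that $\epsilon_{j_0}\le\zeta/2$ under both hypotheses. Then $F\ge\frac12F_j\Pi$ for all $j\ge j_0$. Since also $F=\lim F_j\Pi$, an entry of $F$ is positive exactly when the same entry of $F_j\Pi$ is positive for some $j\ge j_0$. This condition does not involve $i$.

For $G_k=N_k\cdots N_0$ the argument is the same, with $\Pi G_j$ in place of $F_j\Pi$. ∎

**Proof of Theorem 2.** A system on $A$ gives a system on $B$, with matrices $M_i(\tau(b))$. We may replace $\varphi$ by any of its powers, and we do so three times.

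First, arrange that $\varphi^2(b)$ and $\varphi(b)$ contain the same letters, for every $b$. Write $b\to b'$ if $b'$ occurs in $\varphi(b)$. This relation is now transitive, and is unchanged by taking further powers. Put

$$K(b)=\{b':\ b\to b'\to b\}.$$

Call $b'$ *lower* than $b$ if $b\to b'$ but $b'\notin K(b)$. This is a strict partial order. If $K(b)$ is nonempty, it contains $b$, and the image of each of its letters contains all of its letters.

Second, when $K(b)\neq\emptyset$, let $\lambda(b)$ and $\mu(b)$ be the first and last letters of $\varphi(b)$ that lie in $K(b)$. Passing to $\varphi^p$ replaces these maps by $\lambda^p$ and $\mu^p$. So we can arrange that $\lambda^2=\lambda$ and $\mu^2=\mu$.

Third, the list of $\approx$-classes of the words $\varphi^k(b)$, $b\in B$, determines the corresponding list for $k+1$. The lists are therefore eventually periodic, and we can arrange that $\varphi^2(b)\approx\varphi(b)$ for all $b$. Replacing $M_i(b)$ by $M_i(\varphi(b))$, which only shifts the index $k$, we obtain

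$$\varphi(w)\approx w\quad\text{for every word }w.\tag{3.2}$$

We now prove, by induction along the partial order, that $(\varphi^k(b))$ is tame for every $b$. Assume this for all letters lower than $b$. Below, $u,v,u',v'$ denote words in those letters. There are three cases, according to how many positions of $\varphi(b)$ carry a letter of $K=K(b)$.

*None.* Then $\varphi^{k+1}(b)=\varphi^k(u)$ with $u=\varphi(b)$, which is tame.

*Exactly one.* Then $\varphi(b)=ubv$, and

$$\varphi^k(b)=\varphi^{k-1}(u)\cdots\varphi(u)\,u\;b\;v\,\varphi(v)\cdots\varphi^{k-1}(v)$$

is tame by Lemma 2.

*At least two.* Then the image of every letter of $K$ has at least two such positions. With $b'=\lambda(b)$ and $b''=\mu(b)$, write

$$\varphi(b)=u\,b'\,y\,b''\,v,\qquad\varphi(b')=u'\,b'\,x,\qquad\varphi(b'')=x'\,b''\,v'.$$

Both $x$ and $x'$ contain a letter of $K$, so $\varphi^j(x)$ and $\varphi^j(x')$ contain $b$ for all $j\ge1$. Expanding gives

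$$\varphi^{k+1}(b)=\bigl[\varphi^k(u)\,\varphi^{k-1}(u')\cdots u'\bigr]\;m_k\;\bigl[v'\cdots\varphi^{k-1}(v')\,\varphi^k(v)\bigr],$$

where

$$m_k=b'\,x\,\varphi(x)\cdots\varphi^{k-1}(x)\;\varphi^k(y)\;\varphi^{k-1}(x')\cdots\varphi(x')\,x'\,b''.$$

The bracketed words are tame by Lemma 2.

For $k\ge2$, delete from $m_k$ everything before its first $b$ and after its last $b$. The deleted words do not depend on $k$. What remains is

$$w_k=e\;\varphi^2(x)\cdots\varphi^{k-1}(x)\;\varphi^k(y)\;\varphi^{k-1}(x')\cdots\varphi^2(x')\;e',$$

where $e$ is a fixed word beginning with $b$ and $e'$ is a fixed word ending with $b$. It remains to show that $(w_k)$ is tame. The word $w_k$ contains $b$ and is a factor of $\varphi^{k+1}(b)\approx b$. Hence $r(w_k)=r(b)$, and Lemma 1 applies with $z=b$.

Choose $q$ so that $x^{n+q}\approx x^n$ and $(x')^{n+q}\approx(x')^n$ for all large $n$. Let $j=\lfloor k/2\rfloor$. The words $w_k$ and $w_{k+q}$ share the prefix $e\,\varphi^2(x)\cdots\varphi^{j-1}(x)$ and the suffix $\varphi^{j-1}(x')\cdots\varphi^2(x')\,e'$. Each of these contains at least $j-1$ copies of $b$. By (3.2), the middle parts are equivalent to

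$$x^{k-j}\,y\,(x')^{k-j}\qquad\text{and}\qquad x^{k-j+q}\,y\,(x')^{k-j+q},$$

and so to each other when $k$ is large. Lemma 1(b) then gives

$$\|M_i(w_{k+q})-M_i(w_k)\|\le4(1-\delta)^{j-2}.$$

Thus $M_i(w_k)$ converges exponentially fast along each residue class modulo $q$. Along such a class the set $\{s\}w_k$ is eventually constant. By Lemma 1(a), the $(s,t)$ entry of the limit is positive exactly when $t\in C\cap\{s\}w_k$, whichever hypothesis holds. This completes the induction.

Take $b=a$. Along some sequence of times $n\to\infty$, the laws of $T_n$ under $H_0$ and $H_1$ converge to limits with the same support. Hence $\alpha_n+\beta_n\not\to0$. ∎

**4. Clocks with sparse ticks.** Let $c$ be the binary clock with ones, or *ticks*, at times $t_1<t_2<\cdots$. Put $t_0=0$, and let $g_k=t_k-t_{k-1}$ be the gaps. The sequence $(g_k\bmod q)$ is itself a clock, which we call a *residue clock* of $c$. A machine reading $c$ can compute it, and can simulate any machine for it by using only the observations made at ticks. So if a residue clock is not useless, or is strongly universal, the same is true of $c$.

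All our tests are assembled from one component. Given $0<\gamma<\frac12$, choose a test on $\ell$ observations with both error probabilities at most $\gamma$. It suffices to count visits to a set whose probabilities under $P_0$ and $P_1$ differ, and this needs finite memory.

A *trial* is a stretch of observations whose ends are determined by the clock. The machine cuts the trial into *frames* of $\ell$ observations, discards any remainder, and lets each frame vote by means of the test. It also holds a bit $V$. At the end of the trial it replaces $V$ by $1-V$ if every frame voted for $1-V$. The memory required does not depend on the length of the trial.

**Lemma 3.** *Suppose successive trials have $h_1,\dots,h_N$ frames, all at least $h$. Under either hypothesis, and whatever the initial value of $V$, its final value is wrong with probability at most*

$$\Bigl(\frac{\gamma}{1-\gamma}\Bigr)^h+\exp\Bigl(-\sum_{j=1}^N(1-\gamma)^{h_j}\Bigr).\tag{4.1}$$

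**Proof.** Let $e_j$ be the error probability after trial $j$. Put $x_j=(1-\gamma)^{h_j}$ and $\eta=(\gamma/(1-\gamma))^h$. Trial $j$ corrects a wrong bit with probability at least $x_j$. It spoils a correct bit with probability at most $\gamma^{h_j}\le\eta x_j$. Hence $e_j-\eta\le(1-x_j)(e_{j-1}-\eta)$, and (4.1) follows by iteration. ∎

**Theorem 3.** *Let $g_k\to\infty$.*

(a) *If $\sum_k\rho^{g_k}=\infty$ for some $\rho\in(0,1)$, then $c$ is universal.*

(b) *Otherwise, $c$ is useless if and only if all its residue clocks are useless.*

**Proof.** (a) Take $1-\gamma\ge\rho$, use the gaps as trials, and announce $V$. Then $h_k=\lfloor g_k/\ell\rfloor\to\infty$ and $\sum(1-\gamma)^{h_k}=\infty$. Apply Lemma 3 to the trials from any late index onward.

(b) One direction was noted above. For the other, suppose that a system learns with $c$. Choose $q$ so that the zero pattern of $M_i(0^q)$ equals that of its square. By the standard fact of Section 3, there are a system $L$ on the residues modulo $q$ and a number $\rho<1$ such that

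$$\|M_i(0^{g-1}1)-L_i(g\bmod q)\|=O(\rho^g).$$

These errors are summable along $(g_k)$. As in (3.1), there is therefore a $k_0$ such that, entrywise and for all $k>k_0$,

$$M_i(c_{t_{k_0}+1}\cdots c_{t_k})\ \ge\ \tfrac12\,L_i(g_{k_0+1}\bmod q)\cdots L_i(g_k\bmod q).$$

Choose a state $s$ reachable at time $t_{k_0}$. Let the system $L$ wait $k_0$ steps, using extra states, and then start from $s$. Its error probabilities at step $k$ are at most a constant times $\alpha_{t_k}$ and $\beta_{t_k}$. So it learns with the residue clock. ∎

**Example 2.** In the sequence of numerals with commas, regard the commas as ticks. Then $g_k=\lfloor\log_2k\rfloor+2$ and $\sum2^{-g_k}=\infty$. The clock is universal.

**Example 3.** Ticks at $2^k$, at $k!$, or at $k^\nu$ for an integer $\nu\ge2$ are useless. Their gaps grow at least linearly and are eventually periodic modulo every $q$, so Theorems 3(b) and 1(a) apply.

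The same holds for ticks at $\lfloor Q(k)\rfloor$, $k$ large, where $Q$ is any real polynomial of degree at least 2 with positive leading coefficient. It suffices to see that $\lfloor Q(k)\rfloor\bmod q$ is eventually recurrent. If $Q-Q(0)$ has rational coefficients, this sequence is periodic. Otherwise $Q(k)$ is an integer for only finitely many $k$. Now finitely many real polynomials without constant term are simultaneously as close as we please to integers at arbitrarily large integer arguments (see [7]). Applied to the polynomials $n\mapsto(Q(k+n)-Q(k))/q$, with $k$ in a late finite interval, this shows that every late block recurs.

The gaps of $\lfloor k^\sigma\rfloor$, $\sigma>1$, are always too long for Theorem 3(a). When $\sigma$ is not an integer, however, their residues can be used. Modulo a fixed number, a suitable difference of the tick times behaves like a wheel that slows down, stops and reverses, and it does so more gradually each time. The machine runs trials while the wheel slows and announces the result when it reverses.

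Let $\Delta$ denote the backward difference.

**Theorem 4.** *Suppose $t_k=\psi(k)+O(1)$. Suppose that for some integer $\nu\ge1$ and some $\kappa>0$, the sequence $\theta_k=\Delta^\nu\psi(k)$ tends to infinity and satisfies*

$$0\le\theta_{k+1}-\theta_k\le\theta_k^{-\kappa}\quad\text{for all large }k.\tag{4.2}$$

*Then $c$ is strongly universal. In particular, for $\sigma\ge1$ the clock with $t_k=\lfloor k^\sigma\rfloor$ is useless if $\sigma$ is an integer, and strongly universal otherwise.*

**Proof.** Put $D_k=\Delta^\nu t_k$. Since $\Delta^{\nu-1}(t_k-\psi(k))$ is bounded, there is an integer $K\ge1$ such that

$$\Bigl|\sum_{k\in I}(D_k-\theta_k)\Bigr|\le K\tag{4.3}$$

for every finite interval $I$ of indices greater than $\nu$. Let $m=16K$, and let $\bar D_k\in(-8K,8K]$ be the residue of $D_k$ modulo $m$. The machine knows $\bar D_k$ at the $k$-th tick if it keeps the time, and the last $\nu$ tick times, modulo $m$. It uses only the observations made at ticks, and we call each tick a *step*. Choose $\gamma$ so that

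$$\gamma/(1-\gamma)\le e^{-2},\qquad(1-\gamma)^{10}\ge e^{-\kappa/2}.\tag{4.4}$$

*The machine.* It ignores a sufficiently large fixed number of steps, and is then asleep. It wakes at the first step with $-5K\le\bar D_k\le-2K$, and starts a trial at the next step. In each trial it keeps the running sum $Z$ of the numbers $\bar D_k$, beginning from zero.

- When $Z\le-2K$, the trial is *completed*. The bit $V$ is updated and a new trial starts.
- When $Z\ge2K$, the trial is abandoned. The machine *announces* $V$ and goes to sleep again.

The decision is the value last announced. All registers are bounded, and the ends of the trials depend only on the clock.

*One waking period.* By (4.3), at the waking step $\theta_k-jm\in[-6K,-K]$ for some integer $j$, which we may suppose large. Put $u_k=\theta_k-jm$. By (4.2), $u_k$ is nondecreasing, with increments at most $j^{-\kappa}$.

As long as $u_k\le1$ we have $\bar D_k=D_k-jm$. So by (4.3), over any stretch of steps within a trial, the change in $Z$ is within $K$ of the sum of the $u_k$. In particular there is no announcement while $u_k\le0$.

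Once $u_k\ge\frac12$, any $10K$ steps of a trial raise $Z$ by at least $4K$. So the trial then in progress ends within $10K$ steps. If it ends by completion, the next trial has $Z\ge-K$ throughout, and ends in an announcement within $10K$ further steps. For large $j$, therefore, the announcement occurs at a step with $0<u_k\le1$.

After this, the sequence $\theta_k-(j+1)m$ visits $[-4K,-3K]$. At or before that step the machine wakes again, with $j+1$ in place of $j$. So there is exactly one announcement for each large $j$.

*Its error probability.* Put $h=\lceil\log j\rceil$ and $\varepsilon=K/(\ell h)$. Call the steps with $-\varepsilon\le u_k\le-\varepsilon/2$ *slow*. For large $j$ they fall inside the waking period, and there are at least $\varepsilon j^\kappa/2-1$ of them.

Any $10\ell h$ consecutive slow steps of a trial would lower $Z$ by at least $4K$. So every such stretch contains the end of a completed trial. The slow steps therefore contain at least a positive constant times $j^\kappa/h^2$ whole trials, each with at most $10h$ frames.

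On the other hand, the sum of the $u_k$ over a completed trial is at most $-K$. So every completed trial that starts when $u_k\ge-\varepsilon$ has at least $K/\varepsilon=\ell h$ steps, and hence at least $h$ frames.

Apply Lemma 3 to all the completed trials of this period that start when $u_k\ge-\varepsilon$. By (4.4), the $j$-th announcement is wrong with probability at most

$$j^{-2}+\exp\bigl(-\kappa'j^{\kappa/2}/\log^2j\bigr)$$

for some $\kappa'>0$. This is summable in $j$. By the Borel–Cantelli lemma, only finitely many announcements are wrong.

*Powers.* For nonintegral $\sigma>1$, take $\psi(k)=k^\sigma$ and $\nu=\lfloor\sigma\rfloor$. Then $\theta_k$ and $\theta_{k+1}-\theta_k$ are asymptotic to positive multiples of $k^{\sigma-\nu}$ and $k^{\sigma-\nu-1}$. So (4.2) holds for any $\kappa<(\nu+1-\sigma)/(\sigma-\nu)$. For $\sigma=1$ the clock is constant, and the other integers are covered by Example 3. ∎

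**5. The least complexity of a clock.** Let $p(n)$ be the number of distinct factors of $c$ of length $n$. Morse and Hedlund [12] showed that $p(n)\ge n+1$ for all $n$ unless $c$ is eventually periodic. Learning requires only slightly more.

**Theorem 5.** *If $p(n)-n$ does not tend to infinity, then $c$ is useless. For every function $G$ with $G(n)\to\infty$, there is a strongly universal binary clock with $p(n)\le n+G(n)$ for all large $n$.*

**Proof.** Suppose $c$ is not useless. By Theorem 1, no tail of $c$ is recurrent. So no tail is eventually periodic, and each has at least $n+1$ factors of length $n$.

Each tail also has a prefix that occurs in it only once, namely any prefix containing the last occurrence of a nonrecurring factor. Deleting the first letter of the tail therefore removes one factor of each large length. After $j$ deletions we conclude that $p(n)\ge n+1+j$ for all large $n$. Since $j$ is arbitrary, $p(n)-n\to\infty$.

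For the second assertion, let $c'$ be a strongly universal binary clock, as provided by Theorem 4. Choose gaps $g_1<g_2<\cdots$ recursively so that

$$g_k\equiv c'_k\pmod 2,\qquad G(n)\ge t_{k-1}+1\quad\text{for all }n>g_k.$$

The resulting clock has $c'$ as a residue clock, so it is strongly universal.

Let $g_k<n\le g_{k+1}$. At most $n+1$ words of length $n$ contain fewer than two ticks. Any other factor of length $n$ contains consecutive ticks $t_{j-1},t_j$ with $g_j<n$. Then $j\le k$, so the factor starts at or before position $t_{k-1}$. Hence $p(n)\le n+1+t_{k-1}\le n+G(n)$. ∎

**6. Concluding remarks.** Cover's schedule consists of run tests of increasing length. Theorem 1(b) shows that some structure of this kind is unavoidable: a finite automaton can extract ever longer blocks from any successful clock. Such blocks are not sufficient, as the squares show. Theorem 2 adds that the schedule can never be produced by a finite automaton reading the digits of the time. On the other hand, the schedule need not be designed for the purpose (Theorem 4), and it can be almost as poor in patterns as an aperiodic sequence can be (Theorem 5).

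We have not classified all clocks, nor tried to minimize the number of states. In particular, we do not know whether every clock is either useless or universal. A counterexample would be a clock with which a finite memory can resolve some pairs of hypotheses but not others.
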